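# Exact Sequencing Is Undecidable in Dimension Three and, for Commensurate Data, Decidable in Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially observable Markov decision problem (POMDP) of Rusmevichientong and Van Roy, in which products are offered to a customer with a fixed hidden profile until she buys one. When the logarithms of the non-purchase probabilities are generated by $K$ basis functions, the problem can be approximated on a $K$-dimensional grid. We ask when it can be solved exactly. For $K=3$, we construct one finite model with equal rewards for which no algorithm, given the prior, can find an optimal first offer. For $K\le 2$, we show that an ultimately periodic optimal policy exists and can be computed, provided that the data are rational and that the discount factor and the non-purchase probabilities are powers of one rational number. The undecidable instances can be chosen to meet this proviso, so the boundary is sharp within that class. We also show that optimal search for a stationary object is undecidable when looks may overlap.

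## 1 Introduction

A retailer offers products one at a time to a customer whose profile is unknown, and stops at the first purchase. Rusmevichientong and Van Roy [1] proposed this model of targeted advertising as a source of tractable POMDPs. Under their assumption on the response probabilities, beliefs are described by $K$ numbers, and an $\epsilon$-optimal policy can be found using $O((\frac1\epsilon\ln\frac1\epsilon)^K)$ grid points.

There are reasons to hope for an exact solution. The hidden state never changes, belief updates commute, and there is only one observation after which the process continues. A policy is therefore a single sequence. Moreover, a close relative of the problem is solved. In the search for an object hidden in one of several boxes, an index rule is optimal. Matula [9] showed that an optimal search can be taken to be ultimately periodic when the logarithms of the overlook probabilities have rational ratios.

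General discounted POMDPs are undecidable [2]. Exact questions are also undecidable for commutative and for linearly ambiguous probabilistic automata [3, 4], and for long-run averages in ergodic unobservable models [5]. These constructions use transitions between hidden states. For models with a fixed hidden environment, approximation algorithms are given in [6, 7]. A worst-case threshold problem with static uncertainty is proved undecidable in [8], using randomly evolving observable states. None of these mechanisms is available in the sequencing problem.

We show that the sequencing problem can nevertheless carry out arbitrary computations when $K=3$. We also show that, under a commensurability condition like Matula's, periodicity and exact solvability hold for $K\le2$, with any number of profiles and products and with unequal rewards.

Several ingredients are borrowed. We encode counters by prime powers, following Minsky [12] and Conway [13]. Our equality tests use the inequality of arithmetic and geometric means, and a similar device appears in [4]. The positive result uses a dominant-term argument of the kind found in [15]. It also uses policy iteration on asymptotically ordered functions, in the spirit of Blackwell [11] and of Feinberg and Shwartz [10].

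Section 2 describes the model and Section 3 states the results. Section 4 treats $K\le2$, and Section 5 treats $K=3$. Section 6 gives the application to search, and Section 7 lists remaining questions.

## 2 Problem Formulation

Let $\mathcal S$ be a finite set of profiles with a strictly positive prior $\phi_0$, and let $\mathcal U$ be a finite set of products. A customer with profile $x$ rejects an offer of $u$ with probability $q_u(x)$, independently of earlier offers. A purchase earns $R_u\in[0,R_{\max}]$ and ends the process. The discount factor is $\beta\in(0,1)$. All of these data are rational.

A policy is a sequence $\pi=(\pi_1,\pi_2,\ldots)$ of products. Its value against profile $x$ is
$$v_x(\pi)=\sum_{t\ge1}\beta^{t-1}R_{\pi_t}\bigl(1-q_{\pi_t}(x)\bigr)\prod_{r<t}q_{\pi_r}(x).$$
The objective is to maximize $\sum_x\phi_0(x)v_x(\pi)$. The maximum is attained, by compactness.

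A policy is *ultimately periodic* if it has the form $\alpha'\alpha^\infty$ for finite words $\alpha'$ and $\alpha$. The value of such a policy is rational and can be computed exactly. We define the *index*
$$I_u(x)=v_x(u^\infty)=\frac{R_u(1-q_u(x))}{1-\beta q_u(x)}.$$
For a nonempty word $\alpha$, let $\delta_\alpha(x)$ be the product of $\beta q_u(x)$ over its letters $u$. Then
$$v_x(\alpha^k\pi)=\bigl(1-\delta_\alpha(x)^k\bigr)v_x(\alpha^\infty)+\delta_\alpha(x)^k\,v_x(\pi).\tag{1}$$

## 3 The Boundary of Exact Solvability

The first assumption is that of [1].

**Assumption 1** *There are functions $f_1,\ldots,f_K:\mathcal S\to(0,1]$ with linearly independent logarithms, and numbers $\zeta_{u,l}\ge0$, such that $q_u(x)=\prod_l f_l(x)^{\zeta_{u,l}}$.*

**Assumption 2** *The discount factor and all $q_u(x)$ are integer powers of a given rational number $b\in(0,1)$.*

Instances satisfying Assumption 2 are called *commensurate*. Some such condition is needed for periodicity. For example, take two profiles, unit rewards, and two products with rejection probabilities $(1/2,1)$ and $(1,1/3)$. An optimal policy merges two geometric sequences of purchase probabilities in decreasing order. The frequencies of the two products therefore have the irrational ratio $\ln3/\ln2$.

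**Theorem 1** *Under Assumption 1 with $K\le2$ and Assumption 2, some optimal policy is ultimately periodic. There is an algorithm that computes such a policy, the optimal value, and the set of optimal first offers.*

For the second theorem, fix disjoint recursively enumerable sets $A_1,A_2\subset\mathbb N$ that are *recursively inseparable*, meaning that no decidable set contains $A_1$ and misses $A_2$. Such sets exist [16].

**Theorem 2** *There is a model $(\mathcal S,\mathcal U,q)$ with unit rewards that satisfies Assumption 1 with $K=3$, in which every $q_u(x)$ is a power of $1/2$, and that has the following property. There are distinct products $u_1,u_2$ and an ultimately periodic policy $\pi^\circ$ such that, for every rational $\beta\in(0,1)$, one can compute priors $\phi^{(0)},\phi^{(1)},\ldots$ satisfying:*

*(a) If $k\notin A_1\cup A_2$, then $\pi^\circ$ is optimal for $\phi^{(k)}$.*

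*(b) If $k\in A_i$, then every optimal policy for $\phi^{(k)}$ begins with $u_i$, and none is ultimately periodic.*

**Corollary 1** *In this model, with any fixed rational discount factor, no algorithm that is given the prior can do any one of the following:*

- *output an optimal first offer;*
- *decide whether the optimal value is strictly greater than a given rational number;*
- *decide whether an ultimately periodic optimal policy exists.*

*Proof:* An algorithm for the first task would separate $A_1$ from $A_2$. An algorithm for the second, applied to the value of $\pi^\circ$, would decide $A_1\cup A_2$, and so would an algorithm for the third. Enumerating the two sets would then decide $A_1$. ∎

With $\beta=1/2$, these instances are commensurate. Thus the commensurate instances of dimension $K$ first fail to be exactly solvable at $K=3$.

## 4 A Solution Method for $K\le2$ and Its Analysis

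We begin by removing every product that has zero reward or is never purchased. If no product remains, every policy is optimal. Otherwise the optimal value is positive at every belief, and the removed products are never optimal. We then merge profiles that have identical responses.

The integer matrix $(\log_b q_u(x))$ has rank at most two. Choosing a basis of the lattice generated by its rows, we can write
$$q_u(x)=b^{\langle a_x,\zeta_u\rangle},\qquad a_x,\zeta_u\in\mathbb Z^2,$$
with distinct vectors $a_x$. In this section $\zeta_u$ refers to these coordinates. The linear form $n(\gamma)=\sum_x\langle a_x,\gamma\rangle$ satisfies $n(\zeta_u)\ge1$.

Choose a cone $Q$, spanned by two independent rational vectors, that contains all $\zeta_u$ and has $n>0$ on $Q\setminus\{0\}$. Choose it so that neither spanning vector is orthogonal to any $a_x-a_y$ with $x\ne y$. The state space is $\Gamma=Q\cap\mathbb Z^2$. Define
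$$w_x(\gamma)=\phi_0(x)b^{\langle a_x,\gamma\rangle},\qquad W(\gamma)=\max_\pi\sum_x w_x(\gamma)v_x(\pi).$$
With $r_u(\gamma)=\sum_xw_x(\gamma)R_u(1-q_u(x))$, the Bellman equation is
$$W(\gamma)=\max_u\{r_u(\gamma)+\beta W(\gamma+\zeta_u)\}.$$
Our aim is to compute $W(0)$.

The argument has three steps. Section 4.1 reduces the theorem to a structural statement about optimal policies. Section 4.2 describes optimal offers when the weights $w_x$ are widely separated. Section 4.3 uses this description to order the regions of the plane, and then treats them one at a time.

### 4.1 Templates

A *template* is a finite list $(\alpha_1,\ldots,\alpha_r)$ of nonempty words. It *contains* the policies
$$\alpha_1^{k_1}\cdots\alpha_{i-1}^{k_{i-1}}\alpha_i^\infty,\qquad 1\le i\le r,\quad k_1,\ldots,k_{i-1}\ge0.$$
A set of states is *tame* if a single template contains an optimal policy for each of its states.

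Concatenating templates shows that a finite union of tame sets is tame. It also shows that a set is tame if, from each of its states, some optimal policy reaches a given tame set after a uniformly bounded number of runs. Here a *run* is a block of offers of one product.

**Proposition 1** *The set $\Gamma$ is tame.*

We defer the proof to Section 4.3, and first explain how the proposition yields an algorithm.

Presburger arithmetic is the first-order theory of $(\mathbb Z,+,<)$. We use two classical facts about it [14]. The theory is decidable. Its definable sets are semilinear, so a definable function $\mathbb N\to\mathbb N$ is eventually affine on each residue class of some modulus.

An *exponential sum* is a function $\sum_i\kappa_ib^{\ell_i(\mathbf k)}$ of integer variables $\mathbf k$, with rational $\kappa_i$ and integer affine forms $\ell_i$.

**Lemma 1** *The sets on which an exponential sum is positive, zero, or negative are effectively definable in Presburger arithmetic.*

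*Proof:* We use induction on the number of terms, discarding terms with $\kappa_i=0$. Choose an integer $C$ with $b^C\sum_i|\kappa_i|<\min_i|\kappa_i|$. Where all exponents differ pairwise by more than $C$, the term with the least exponent determines the sign. The remaining points lie in finitely many sets $\{\ell_i=\ell_j+d\}$ with $i\ne j$ and $|d|\le C$. On each such set two terms can be merged. ∎

Given a template, let $F_i(\gamma,\mathbf k)$ be the value at $\gamma$ of its policy with parameters $(i,\mathbf k)$. By (1) and Assumption 2, each $F_i$ is an exponential sum.

**Lemma 2** *Suppose that a half-line $\{\gamma+je:j\in\mathbb N\}$, with $e\in\mathbb Z^2$, lies in a tame set. Then there is an integer $p\ge1$ such that, for each residue $j_0$, the function $j\mapsto W(\gamma+(j_0+pj)e)$ agrees with an exponential sum for all large $j$.*

*Proof:* On the half-line, $W=\max_{i,\mathbf k}F_i$. By Lemma 1, the lexicographically least maximizer is a definable function of $j$. It is therefore eventually affine on residue classes. Substitute it into $F_i$. ∎

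*Proof of Theorem 1:* Enumerate all templates. For each one, use Lemma 1 to decide the sentence
$$\forall\gamma\in\Gamma\ \ \exists(i,\mathbf k)\ \ \forall u\ \ \forall(i',\mathbf k'):\quad F_i(\gamma,\mathbf k)\ge r_u(\gamma)+\beta F_{i'}(\gamma+\zeta_u,\mathbf k').\tag{2}$$
The template of Proposition 1 satisfies (2), so the search ends.

Now take any template satisfying (2), and let $\widetilde W=\sup_{i,\mathbf k}F_i$. Then $0\le\widetilde W\le W$, and $\widetilde W(\gamma)\ge r_u(\gamma)+\beta\widetilde W(\gamma+\zeta_u)$ for all $u$. Iterating this inequality along an optimal policy gives $\widetilde W=W$.

It follows that every witness $(i,\mathbf k)$ in (2) is optimal at $\gamma$. For a given $\gamma$, a witness can be found by enumeration, because being a witness is decidable. Doing so at $0$ and at each $\zeta_u$ gives all the required outputs. ∎

### 4.2 Dominant Profiles

Let $\mathcal U_x$ be the set of products that maximize $I_u(x)$. The *index vector* of $u$ is $(I_u(x))_{x\in\mathcal S}$.

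**Lemma 3** *There is a constant $\Lambda>1$ such that the following hold at every state.*

*(a) If $w_x\ge\Lambda w_z$ for all $z\ne x$, every optimal offer lies in $\mathcal U_x$.*

*(b) If, in addition, $y\ne x$ and $w_y\ge\Lambda w_z$ for all $z\ne x,y$, every optimal offer maximizes $I_u(y)$ over $\mathcal U_x$.*

*(c) Suppose that any two weights differ by a factor of at least $\Lambda$, and list the profiles by decreasing weight. If an optimal policy begins with $u,u'$, then the index vector of $u$ is lexicographically at least that of $u'$.*

*Moreover, adjacent offers with equal index vectors can be interchanged in any policy without changing its value.*

*Proof:* Choose $u^*\in\mathcal U_x$. For (b), choose it to maximize $I_u(y)$ over $\mathcal U_x$. Set
$$g_u(z)=(1-\beta q_u(z))\bigl(I_u(z)-I_{u^*}(z)\bigr).$$
By (1), if $\pi$ visits the states $\gamma_0,\gamma_1,\ldots$, its advantage over $(u^*)^\infty$ is
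$$\sum_{t\ge1}\beta^{t-1}\sum_zw_z(\gamma_{t-1})g_{\pi_t}(z).\tag{3}$$
The weights never increase, and $g_u(x)\le0$ for all $u$. Every nonzero $|g_u(z)|$ lies in $[\eta,R_{\max}]$ for some $\eta>0$.

If $\pi_1\notin\mathcal U_x$, then (3) is at most
$$w_x\Bigl(-\eta+\frac{|\mathcal S|R_{\max}}{\Lambda(1-\beta)}\Bigr).$$
This is negative for large $\Lambda$, which proves (a).

Suppose next that $\pi_1\in\mathcal U_x$ but $g_{\pi_1}(y)<0$. Let $q_{\min}=\min_{u,z}q_u(z)$, fix $T$, and require $\eta q_{\min}^T\Lambda\ge R_{\max}$. At each time $t\le T$, profiles $x$ and $y$ together contribute at most zero to (3). This follows from the choice of $u^*$ when $\pi_t\in\mathcal U_x$, and from the requirement on $\Lambda$ otherwise. Hence (3) is at most
$$w_y\Bigl(-\eta+\frac{\beta^TR_{\max}}{1-\beta}+\frac{|\mathcal S|R_{\max}}{\Lambda(1-\beta)}\Bigr).$$
Choosing $T$ large, and then $\Lambda$, proves (b).

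Finally, (1) gives
$$v_z(uu'\pi)-v_z(u'u\pi)=(1-\beta q_u(z))(1-\beta q_{u'}(z))\bigl(I_u(z)-I_{u'}(z)\bigr).$$
This proves the last assertion. It also proves (c), since for large $\Lambda$ the heaviest profile with a nonzero difference determines the sign of the weighted sum. ∎

### 4.3 Proof of Proposition 1

We keep $\Gamma$ and the form $n$ fixed, and prove the proposition for all nonempty subsets of profiles and products by induction on the number of profiles. With one profile, a constant policy is optimal.

**Regions.** The function $\min_x\langle a_x,\cdot\rangle$ divides $Q$ into consecutive closed sectors $Q_1,\ldots,Q_m$, with minimizers $x_1,\ldots,x_m$. Let $\rho_i$ be the ray between $Q_i$ and $Q_{i+1}$. The form
$$c_i=\langle a_{x_i}-a_{x_{i+1}},\cdot\rangle$$
vanishes on $\rho_i$ and is negative on the side of $Q_i$.

Let $\Delta$ bound all $|c_i(\zeta_u)|$. We will choose $C\ge\Delta$ large, and then $n_0$ large. Among the states with $n\ge n_0$, define *strips* and *cores* by
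$$P_i=\{|c_i|\le C\},\qquad O_i=\{c_{i-1}>C,\ c_i<-C\},$$
omitting conditions on $c_0$ and $c_m$. These regions partition the states with $n\ge n_0$. They form a path $O_1,P_1,O_2,\ldots,O_m$, and one offer leads only to the same or an adjacent region. Every state reaches $n\ge n_0$ within $n_0$ offers, so it suffices to show that each region is tame.

For $y\ne x_i$, the nonzero form $\ell_y=\langle a_y-a_{x_i},\cdot\rangle$ is nonnegative on $Q_i$. It is either positive on $Q_i\setminus\{0\}$, or a positive multiple of $c_{i-1}$ or of $-c_i$. In each case it is large throughout $O_i$. By Lemma 3(a), all optimal offers in $O_i$ lie in $\mathcal U_{x_i}$.

**Direction of motion.** Say that $O_i$ *drains into* $P_i$ if $c_i(\zeta_u)>0$ for all $u\in\mathcal U_{x_i}$. Say that it drains into $P_{i-1}$ if $c_{i-1}(\zeta_u)<0$ for all such $u$. It cannot do both, because $c_i>0$ implies $c_{i-1}>0$ on $Q$.

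We claim that an optimal offer leads from a core to a strip only if the core drains into that strip. By symmetry, consider a step from $O_i$ to $P_i$. It starts in the margin $-C-\Delta\le c_i<-C$.

Consider the profiles $y$ for which $\ell_y$ is a positive multiple of $-c_i$. They include $x_{i+1}$, and their multiples are distinct. Let $y$ be the one with the least multiple. For each remaining profile other than $x_i$, the corresponding form is positive on $\rho_i$ away from the origin, so it tends to infinity along the margin. Thus, for large $C$ and $n_0$, Lemma 3(b) applies to $(x_i,y)$ throughout the margin.

Since $R_u>0$, the index is strictly decreasing in the rejection probability. Therefore
$$c_i(\zeta_u)>0\iff q_u(y)>q_u(x_i)\iff I_u(y)<I_u(x_i).$$
An optimal offer that enters $P_i$ satisfies these conditions. It also maximizes $I_u(y)$ over $\mathcal U_{x_i}$, a set on which $I_u(x_i)$ is constant. So every product in $\mathcal U_{x_i}$ satisfies the conditions, and the claim follows.

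Orient each link of the path toward the strip if the core drains into it, and toward the core otherwise. An oriented path has no directed cycle. It remains to show that a region is tame whenever all regions to which it points are tame.

**Case 1: a core that drains into no strip.** By the claim, optimal policies stay in $O_i$ forever, so they use only $\mathcal U_{x_i}$. All policies using only these products have the same value against $x_i$. Hence any optimal policy for the profiles $\mathcal S\setminus\{x_i\}$ and the products $\mathcal U_{x_i}$ is optimal for the full problem. The induction hypothesis applies.

**Case 2: a core that drains into a tame strip.** Let the strip be $P_i$. An optimal policy reaches it in finitely many steps, using products whose vectors $\zeta_u$ lie strictly beyond $\rho_i$.

For $y\ne z$, consider the form $\langle a_y-a_z,\cdot\rangle$. If it has no zero on $Q_i\setminus\{0\}$, then on $O_i$ it has constant sign and absolute value greater than $C$. Otherwise it vanishes on a ray of $Q_i$. All the vectors used lie strictly on one side of that ray, so the form is strictly monotone during the passage.

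Record whether each such form is below $-C$, above $C$, or in $[-C,C]$. The passage splits into at most $|\mathcal S|^2$ time intervals on which this record is constant. An interval in which some form lies in $[-C,C]$ has at most $2C+1$ steps.

In every other interval, Lemma 3(c) applies with a fixed order of profiles, provided that $C$ is large. The offers in the interval are then sorted by index vector. By interchanging offers with equal index vectors, we can arrange them in at most $|\mathcal U|$ runs, with the same value and the same final state. So some optimal policy reaches $P_i$ in a bounded number of runs.

**Case 3: a strip that points only to tame cores.** Enlarge $P_i$ to $\{|c_i|\le C+\Delta\}$ by adding its two margins, and define an auxiliary problem as follows.

- In $P_i$, all products are allowed.
- In a margin whose core $O_j$ drains into $P_i$, only products in $\mathcal U_{x_j}$ are allowed.
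- Any other margin is terminal, with payoff $W$.

Allowed offers stay in the enlarged strip. Optimal policies of the original problem make only allowed offers until they reach a terminal state.

Let $e\ne0$ be an integer vector on $\rho_i$. The enlarged strip consists of finitely many classes modulo $e$, each of which is a half-line. By Lemma 2, after replacing $e$ by a multiple, $W$ is eventually an exponential sum along every terminal class.

A *rule* $\mu$ assigns an allowed product to each nonterminal class. From a given class, it either follows a fixed finite word to a terminal class or follows a fixed ultimately periodic policy. Its value $V_\mu$ is therefore eventually an exponential sum along each class. So is
$$r_u(\gamma)+\beta V_\mu(\gamma+\zeta_u)-V_\mu(\gamma)\tag{4}$$
for each allowed $u$. An exponential sum in one variable has an eventually constant sign.

If (4) is eventually positive on some class, switch the rule to $u$ on that class. Since $n$ increases along trajectories, the usual policy improvement argument applies on the states with sufficiently large $n$. On these states the value does not decrease, and on the switched class it strictly increases. No rule can recur, and there are finitely many rules.

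We thus obtain a rule $\mu$ and a number $n_1$ such that (4) is nonpositive for all allowed $u$ whenever $n\ge n_1$. Iterating this inequality along an optimal policy gives $V_\mu\ge W$ at these states. It is therefore optimal to follow $\mu$, and to continue optimally from a terminal state if one is reached. Terminal states lie in tame cores, so the part of the enlarged strip with $n\ge n_1$ is tame. From the rest of $P_i$, an optimal policy reaches this part or a terminal state within $n_1$ offers. Hence $P_i$ is tame. ∎

## 5 Undecidability for $K=3$

In this section all rewards equal one. Give the profiles positive weights proportional to the prior, and multiply the weight of $x$ by $q_u(x)$ at each offer of $u$. Let $\Phi_t$ be the total weight after $t$ offers, and set
$$\mathrm{Cost}(\pi)=\sum_{t\ge0}\beta^t\Phi_t.$$
The expected reward is $\bigl(1-(1-\beta)\mathrm{Cost}(\pi)/\Phi_0\bigr)/\beta$, so the optimal policies are those of least cost. We work with costs, and we allow $\beta=1$ for use in Section 6.

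The state will be a point $(s,n,c)\in\mathbb Z^3$, and product $u$ will add a vector $(d_u,n_u,c_u)$. The *position* $s$ stores a vertex of a finite graph, while the other two coordinates store the data of a computation. We choose the profiles so that leaving the graph is costly and the cost of walking on it telescopes. What remains is a penalty for each failed test and a small bonus for acceptance.

### 5.1 The Graph

A two-counter program has finitely many instructions. Each either increments a counter, or tests a counter for zero and decrements it if it is positive. By Minsky's theorem [12], for $i=1,2$ there is such a program that, started with counters $(2^k,0)$, accepts if $k\in A_i$ and otherwise runs forever. We let each accepting instruction jump to itself without changing the counters.

Represent counter values $(y_1,y_2)$ by any integer $m=2^{y_1}3^{y_2}5^{y_3}$. The current instruction $\iota$ and the residue $r=m\bmod6$ determine the next instruction $\mathrm{next}(\iota,r)$. They also determine a multiplier $\mu(\iota,r)\in\{1,2,3,\frac12,\frac13\}$ that updates $m$. Both $6\mu(\iota,r)$ and $r\mu(\iota,r)$ are integers.

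The graph has a vertex for each instruction of the two programs, and a start vertex with edges to their two initial instructions. For every pair $(\iota,r)$, it has a chain of seven new vertices:
$$\iota\to\mathrm{up}\to\mathrm t_1\to\mathrm{pad}_1\to\mathrm{pad}_2\to\mathrm t_2\to\mathrm{down}\to\mathrm t_3\to\mathrm{next}(\iota,r).$$
The vertices $\mathrm{up}$, $\mathrm{pad}_1$, $\mathrm{pad}_2$ and $\mathrm{down}$ also have self-loops. Number all vertices $1,\ldots,D$, and let $B=3D^2$.

### 5.2 The Products

Each vertex $v$ has two *legal positions*, $v$ and $-Dv$. We create one product for each move $v\to-Dv$, and one for each move $-Dv\to v'$ where $v\to v'$ is an edge. Let $s_u$ be the source of the move and $d_u$ its displacement.

Any product may be offered at any position. We call an offer of $u$ at $s$ *legal* if $s=s_u$. We have $|d_u|\le B$, and every offer at a legal position leads to a position in $[-B,B]$.

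Displacements from $-Dv$ lie in $(Dv,Dv+D]$, and the displacement from $v$ is $-(D+1)v$. So we can number the products in such a way that
$$d_1>d_2>\cdots,\qquad s_1\le s_2\le\cdots.$$
Choose integers $\nu_u$ recursively so that the functions $G_u(s)=\nu_u-2d_us-d_u^2$ satisfy
$$G_{u+1}(s)-G_u(s)=(d_u-d_{u+1})(2s-s_u-s_{u+1}).\tag{5}$$
Add a common constant so that every $\nu_u\ge7B^2$.

A legal position $s$ is itself a source. Hence (5) is positive if $s_u<s$, negative if $s_{u+1}>s$, and zero otherwise. It follows that the maximum $G(s)=\max_uG_u(s)\ge1$ is attained exactly by the legal offers.

Let $M=\prod_v\bigl(G(v)+G(-Dv)\bigr)\ge2$. We define the other two increments as follows.

- Set $n_u=M\nu_u+1$ if $u$ is the move $v\to-Dv$ of a $\mathrm{pad}_2$ vertex, and $n_u=M\nu_u$ otherwise.
- Set $c_u=1$ for the move $v\to-Dv$ of an up vertex, $c_u=-1$ for that of a down vertex, and $c_u=0$ otherwise.

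The *height* of a state is $h=n-Ms^2$. We write $z=(h,c)$.

**Lemma 4** *At a legal position $s$, all legal offers change $z$ by the same vector $\Delta_s$. Its first coordinate is at least $1$, and its second lies in $\{-1,0,1\}$. An illegal offer changes $z$ by $\Delta_s-(\delta,\delta')$, where $\delta\ge1$ and $|\delta'|\le2$.*

*Proof:* Product $u$ raises the height by $MG_u(s)+(n_u-M\nu_u)$. A product with $n_u\ne M\nu_u$ or $c_u\ne0$ is the only one with its source. So all legal offers have the same effect, and they raise the height by at least $MG(s)$. An illegal offer raises it by at most $M(G(s)-1)+1\le MG(s)-1$. ∎

### 5.3 The Tests

A sequence of legal offers is a walk on the graph. We say that it *arrives* at vertex $v$ when its position is $v$. Between that arrival and the next, the height rises by
$$\omega_v=M\bigl(G(v)+G(-Dv)\bigr)+\mathbf 1\{v\text{ is a }\mathrm{pad}_2\text{ vertex}\}.$$
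In each chain, every prime factor of $\omega_{\mathrm{pad}_1}$ divides $M$, while $\omega_{\mathrm{pad}_2}\equiv1\pmod M$. These two numbers are therefore coprime.

Let $\Omega=\sum_v\omega_v$, and let $F$ be a power of $5$ greater than $3(1+\Omega)^2$. In the chain for $(\iota,r)$, define the integer affine forms
$$\begin{aligned}
L_{\mathrm t_1}(z)&=h-\omega_\iota-\omega_{\mathrm{up}}c-(6c+r),\\
L_{\mathrm t_2}(z)&=h+\omega_{\mathrm t_2}+\omega_{\mathrm{down}}c+\omega_{\mathrm t_3}-F\mu(\iota,r)(6c+r),\\
L_{\mathrm t_3}(z)&=c.
\end{aligned}$$
A walk *fails a test* if it arrives at one of these vertices $v$ with $L_v(z)\ne0$.

**Lemma 5** *Suppose that a walk arrives at instruction $\iota$ with $z=(m,0)$, where $m\ge6$, and let $r=m\bmod6$. If it reaches its next instruction vertex without failing a test, then it arrives at $\mathrm{next}(\iota,r)$ with $z=(F\mu(\iota,r)m,0)$. Such a continuation exists.*

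*Proof:* Suppose that the walk enters the chain for $(\iota,r')$ and visits its up vertex $a\ge1$ times. The first test says that $m=6a+r'$, so $r'=r$. The third test forces exactly $a$ visits to the down vertex. The second then says that the final height is $F\mu(\iota,r)m$.

For existence, take $a=(m-r)/6$. The height that the two pad vertices must supply is at least $(F/3-1-\Omega)m>\Omega^2$. Every integer greater than the product of two coprime positive integers is a combination of them with positive integer coefficients. So suitable numbers of visits exist. ∎

The factor $F$ does not affect the represented counters. Thus a walk that fails no test follows the computation of a program, either forever or until it settles in a self-loop.

### 5.4 The Profiles

Let $\mathcal J\subset\mathbb Z^2$ consist of $0$, the linear parts of all the forms $L_v$, and their negatives. Set
$$N=4+\max_{j\in\mathcal J}(|j_1|+2|j_2|),\qquad e_j(h,c)=2^{-(N-j_1)h+j_2c},\qquad H=\sum_{j\in\mathcal J}e_j.$$
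Then $e_j(z+z')=e_j(z)e_j(z')$, and
$$e_j(\delta,\delta')\le\tfrac1{16}\qquad\text{whenever }\delta\ge1,\ |\delta'|\le2.\tag{6}$$

The set of profiles is $\mathcal S=\mathcal J\times\{-B,\ldots,B\}$, with
$$q_u(j,\sigma)=e_j(n_u-2M\sigma d_u,\ c_u).$$
Since $n_u\ge7MB^2$, inequality (6) shows that these numbers are powers of $1/2$ not exceeding $1/16$. They do not depend on $\beta$.

**Lemma 6** *The model satisfies Assumption 1 with $K=3$.*

*Proof:* Consider the three linearly independent vectors
$$(-3B,\,7MB^2,\,-1),\qquad(3B,\,7MB^2,\,-1),\qquad(0,\,7MB^2,\,2).$$
Let $f_l(j,\sigma)$ be the value of $e_j(n-2M\sigma s,c)$ when $(s,n,c)$ is the $l$th vector. By (6), $f_l\le1/16$.

The triangle with vertices $(\pm3B,-1)$ and $(0,2)$ contains $[-B,B]\times[-1,1]$. Hence every $(d_u,n_u,c_u)$ is a nonnegative combination of the three vectors. Its coefficients are the required $\zeta_{u,l}$.

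Finally, the linear forms $\log_2e_j(n-2M\sigma s,c)$ span all linear forms in $(s,n,c)$. To see this, take $j=0$ with $\sigma=0,1$, and take $j=(0,1)$, which comes from the third test. So the vectors $\ln f_l$ are linearly independent. ∎

For a legal position $s$, define
$$\psi_s(z)=\begin{cases}\varepsilon\bigl(2^{L_s(z)}+2^{-L_s(z)}-2\bigr)&\text{if $s$ is a test vertex},\\-\varepsilon&\text{if $s$ is an accepting instruction},\\0&\text{otherwise.}\end{cases}$$
A passed test gives $\psi_s=0$, and a failed test gives $\psi_s\ge\varepsilon/2$. Each function $e_0\psi_s$ is a linear combination of the $e_j$. Choose a rational $\varepsilon>0$ so that all of these coefficients have absolute value at most $1/4$.

We will use weights of the form
$$w_{j,\sigma}(s,n,c)=\kappa_{j,\sigma}\,e_j(n-2M\sigma s+M\sigma^2,\ c).$$
Adding $(d_u,n_u,c_u)$ to the state multiplies this weight by $q_u(j,\sigma)$, as it should. Let $\Phi$ be the total weight.

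**Lemma 7** *For every rational $\beta\in(0,1]$, one can compute positive rational numbers $\kappa_{j,\sigma}$ such that $H(z)/2\le\Phi\le2H(z)$ whenever $|s|\le B$, and*
$$\Phi=H(z)-\beta H(z+\Delta_s)+e_0(z)\psi_s(z)\tag{7}$$
*whenever $s$ is legal.*

*Proof:* Write the right side of (7) as $\sum_j\lambda_j(s)e_j(z)$. By (6) and the choice of $\varepsilon$, the rational numbers $\lambda_j(s)$ lie in $[1/2,2]$. At the other positions in $[-B,B]$, set $\lambda_j(s)=1$.

Since $n-2M\sigma s+M\sigma^2=h+M(s-\sigma)^2$, it suffices to solve, for each $j$, the system
$$\sum_{\sigma=-B}^{B}2^{-(N-j_1)M(s-\sigma)^2}\kappa_{j,\sigma}=\lambda_j(s),\qquad |s|\le B.$$
Its matrix has unit diagonal. Because $(N-j_1)M\ge8$, its off-diagonal row sums are less than $1/100$. The system therefore has a unique solution, which is rational and satisfies $|\kappa_{j,s}-\lambda_j(s)|\le2/99$. In particular, the solution is positive. ∎

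### 5.5 Proof of Theorem 2

Let $v_0$ be the start vertex, and let $u_i$ be the move from $-Dv_0$ to the initial instruction of program $i$. Given $k$, take the initial state to have $s=-Dv_0$ and $c=0$. Choose its height so that either legal offer leads to
$$z=\bigl(25\cdot2^{2^k},\,0\bigr).$$
This represents the counter values $(2^k,0)$. Let $\phi^{(k)}$ be the normalized weights at the initial state. Let $\pi^\circ$ be a walk that begins with $u_1$, moves to an up vertex, and stays in its self-loop forever.

**Optimal policies make only legal offers.** At a legal position, let $z'$ be the result of a legal offer. By Lemma 4 and (6), each further legal offer divides $H$ by at least $16$. By Lemma 7, the cost of any legal continuation from $z'$ is then less than $3H(z')$.

An illegal offer leads to some $z''$ with $H(z'')\ge16H(z')$. The total weight at that state is already at least $8H(z')$, and all later costs are positive. So the illegal offer is strictly worse.

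Along a sequence of legal offers, (7) telescopes. Writing $s(t)$ and $z(t)$ for the values after $t$ offers, we obtain
$$\mathrm{Cost}(\pi)=H(z(0))+\sum_{t\ge0}\beta^te_0(z(t))\,\psi_{s(t)}(z(t)).\tag{8}$$

**Optimal policies fail no test.** Suppose that a test is failed at time $t$. By (6), the terms of (8) from time $t$ onward sum to at least
$$\beta^te_0(z(t))\Bigl(\frac\varepsilon2-\frac\varepsilon{15}\Bigr)>0.$$
Every test vertex is entered from a vertex with a self-loop. Staying in that loop forever makes all these terms zero and leaves the earlier terms unchanged, so it is strictly better.

For a walk that fails no test, the only nonzero terms of the sum in (8) come from arrivals at accepting instructions. These terms are negative.

**Part (a).** If $k\notin A_1\cup A_2$, Lemma 5 shows that no such arrival is possible. All walks that fail no test then have cost $H(z(0))$, and $\pi^\circ$ is one of them.

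**Part (b).** Let $k\in A_i$. By Lemma 5, a walk can reach an accepting instruction without failing a test, and it can do so only through program $i$. Hence every optimal policy begins with $u_i$ and reaches that instruction.

It must return there infinitely often. Otherwise, Lemma 5 would let us continue from its last arrival to one more, which would strictly lower (8). The height is multiplied by $F$ between consecutive arrivals, while each legal offer adds a bounded amount. So the product that leaves the accepting position occurs infinitely often, with unbounded gaps. The policy is not ultimately periodic. ∎

## 6 An Application to Search

Consider an object hidden at one of finitely many locations according to a known prior. A searcher chooses among finitely many looks, each of unit cost. If the object is at $x$, look $u$ misses it with probability $q_u(x)$, independently of earlier looks. The goal is to minimize the expected number of looks.

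When each look covers one location, it is optimal to choose the look most likely to succeed, and Matula's periodicity theorem applies [9]. A sensor, however, may cover several locations at once with different reliabilities. The expected number of looks is $\sum_{t\ge0}\Phi_t/\Phi_0$, which is the normalized cost of Section 5 with $\beta=1$. The proofs in that section include this case, so we obtain the following result.

**Corollary 2** *There is a fixed finite search model with overlapping looks, in which all overlook probabilities are powers of $1/2$, with the following properties.*

- *No algorithm computes an optimal first look from a rational prior.*
- *No algorithm decides whether the minimal expected number of looks is strictly below a given rational number.*
- *For some rational priors, no optimal search is ultimately periodic.*

In particular, no computable rule that maps beliefs to looks can extend the classical index rule optimally to overlapping looks.

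## 7 Conclusion

Low dimension makes the sequencing POMDP approximable, but exact solution is already impossible at $K=3$, even with equal rewards. For commensurate instances this is the smallest such dimension, since those with $K\le2$ have computable, ultimately periodic optimal policies.

We have not bounded the running time of the algorithm in Theorem 1. We also leave open the case $K=2$ without commensurability, where optimal policies can follow irrational rotations.
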